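\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}
\title{\bf\Large A Sharp Lower Bound for the Rate of Convergence of Gaussian Maxima to the Half-Normal Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Let $X$ be a standard stationary Gaussian process with correlation function $r$. Under strong dependence $\sup_{t\in[0,T]}|X(t)|$ can have a half-normal limit. We show that this convergence is always slow. If $r$ is H\"older continuous at zero and bounded away from $\pm1$ on $[1,T]$, then for large $T$ and every linear normalization the Kolmogorov distance to the half-normal law is at least $c(1+r^*(T)\log T)^{-1/2}$, where $r^*(T)=\max_{T^{1/3}\le t\le T}|r(t)|$. This follows from a sharp bound valid for all centered Gaussian vectors with unit variances. Under the convexity and monotonicity assumptions of Tan, Hashorva and Peng (2012) the order is attained, and we determine the best constant.

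\section{Introduction}

Let $X_n$, $n\in\mathbb N$, be stationary Gaussian processes on $[0,\infty)$ with continuous paths, which are standard in the sense of having mean zero and variance one. Write $r_n$ for the correlation function of $X_n$, let $T=T(n)\to\infty$, and put
$$M_n=\sup_{t\in[0,T]}|X_n(t)|.$$
We shall refer to the following conditions.
\begin{itemize}
\item[(A1).] For some $\alpha\in(0,2]$ we have $1-r_n(t)=(c_n-\varepsilon_n(t))|t|^\alpha$, where $c_n\to1$ and $\lim_{t\to0}\sup_n|\varepsilon_n(t)|=0$;
\item[(A2).] $\sup_n\sup_{\varepsilon\le t\le T(n)}|r_n(t)|<1$ for each $\varepsilon>0$;
\item[(B2).] $\lim_{t\to\infty}\inf_n r_n(t)\log t=\infty$;
\item[(C).] each $r_n$ is convex on $[0,\infty)$, $\lim_{t\to\infty}\sup_n|r_n(t)|=0$, and $r_n(t)\log t$ is non-decreasing on some interval $[t_0,\infty)$ that does not depend on $n$.
\end{itemize}
Throughout, $W$ is an $N(0,1)$ random variable with density $\varphi$ and distribution function $\Phi$, and
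$$H(x)=\pk{|W|\le x}=(2\Phi(x)-1)_+$$
is the half-normal distribution function. With $\mathcal H_\alpha$ the Pickands constant, set
$$\mu(u)=\mathcal H_\alpha u^{2/\alpha}(1-\Phi(u)),\qquad a_T=\sqrt{2\log T},\qquad
b_T=a_T+\frac{\log(\mathcal H_\alpha(2\pi)^{-1/2}a_T^{2/\alpha-1})}{a_T},$$
so that $T\mu(b_T+x/a_T)\to e^{-x}$.

Seleznjev (1991) found a Gumbel limit for $M_n$ when $r_n(t)\log t\to0$. Tan, Hashorva and Peng (2012) treated strong dependence. When $r_n(t)\log t\to\lambda\in(0,\infty)$ uniformly in $n$, their limit law is
$$\Lambda_\lambda(x)=\E\exp\big(-2e^{-x-\lambda}\cosh(\sqrt{2\lambda}\,W)\big).$$
For $\lambda=\infty$ their Theorem 2.2 reads as follows.

\medskip
\noindent{\bf Theorem A}. {\sl Assume (A1) with $\alpha\le1$, (A2), (B2) and (C), and put $\varrho_n=r_n(T)$. Then
\begin{equation}\label{V}
V_n:=\varrho_n^{-1/2}\big(M_n-(1-\varrho_n)^{1/2}b_T\big)
\end{equation}
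converges in distribution to $|W|$.}
\medskip

This is the two-sided form of the normal limit of Mittal and Ylvisaker (1975) for $\sup_{[0,T]}X(t)$. The assumptions of the one-sided result have been varied by McCormick (1980), Ho and McCormick (1999) and, most recently, Li and Muirhead (2026). Rates of convergence have been studied for the Gumbel limit. Hall (1979) proved that for $N$ independent normal variables the best linear normalization gives an error of exact order $1/\log N$. For dependent variables see Rootz\'en (1983) and Kratz and Rootz\'en (1997). We are not aware of any rate, or any lower bound, for the half-normal limit.

In this paper we ask how far Theorem A can be made quantitative, when both the normalization and the process may be changed. It turns out that no process satisfying (A1) and (A2) gives an error of smaller order than $(\log T)^{-1/2}$. Under the assumptions of Theorem A the best error is of exact order $(\varrho_n\log T)^{-1/2}$, whereas the one-sided maximum of the same process is normal up to $O((\varrho_n\log T)^{-3/2})$.

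The obstruction is the jump of the half-normal density at zero. We show that the density of a Gaussian maximum cannot rise quickly, relative to the probability mass nearby (Lemma \ref{ridge}). The proof uses the argument of Nazarov (2003), who bounded the density itself by erecting disjoint prisms on the facets of a polytope. Fang et al.\ (2023) bounded higher derivatives over polytopes under non-degeneracy conditions on the correlations. Our inequality needs no such condition, and it is local. Both features are needed here: neighbouring values of $X_n$ are almost perfectly correlated, and the jump sits where the distribution function is close to zero.

Section 2 contains the three theorems, and Section 3 the auxiliary lemmas and the proofs.

\section{Main Results}

For a random variable $M$ and $m\in\R$, $s>0$, define
$$\Delta(M;m,s)=\sup_{x\in\R}\Big|\pk{M\le x}-H\Big(\frac{x-m}{s}\Big)\Big|,\qquad
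\Delta(M)=\inf_{m\in\R,\ s>0}\Delta(M;m,s).$$
Our first result makes no assumption on the correlations.

\begin{theo}\label{vec}
Let $(\xi_1,\dots,\xi_N)$, $N\ge2$, be a centered Gaussian vector with unit variances. For all $m>0$ and $s>0$
\begin{equation}\label{vecbound}
\Delta\Big(\max_{i\le N}\xi_i;\,m,s\Big)\ge10^{-4}\min\Big\{1,\frac{m}{s\log N}\Big\}.
\end{equation}
\end{theo}

\noindent{\bf Remarks 2.1}. (a) Maxima of absolute values are covered by passing to the vector $(\xi,-\xi)$.

(b) Up to the constant, \eqref{vecbound} is attained for every even $N=2k\ge4$ and every $s\in(0,1)$. Let $W,Z_1,\dots,Z_k$ be independent $N(0,1)$ variables, let $b=\E\max_iZ_i$, and take
$$M=\max_{i\le k}|sW+\sqrt{1-s^2}Z_i|,\qquad m=b\sqrt{1-s^2}.$$
Then $|M-m-s|W||\le\sqrt{1-s^2}\,D$, where $D=\max_\pm|\max_i(\pm Z_i)-b|$ is independent of $W$. Since $H$ is $1$-Lipschitz, $\Delta(M;m,s)\le\sqrt{1-s^2}\,\E D/s$. The classical estimates $b\ge c\sqrt{\log k}$ and $\Var(\max_iZ_i)\le C/\log k$ show that this is at most $C'm/(s\log N)$.

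\medskip
For stationary processes the normalizing constants can be eliminated.

\begin{theo}\label{stat}
Let $A>0$, $\alpha\in(0,2]$ and $\vartheta\in(0,1)$. There are $c>0$ and $T_0$, depending only on $A,\alpha,\vartheta$, with the following property. If $T\ge T_0$ and $X$ is a standard stationary Gaussian process with continuous paths whose correlation function satisfies
\begin{equation}\label{reg}
1-r(t)\le A|t|^\alpha\quad(t\in\R),\qquad |r(t)|\le\vartheta\quad(1\le t\le T),
\end{equation}
then, with $r^*(T)=\max_{T^{1/3}\le t\le T}|r(t)|$,
\begin{equation}\label{statbound}
\Delta\Big(\sup_{t\in[0,T]}|X(t)|\Big)\ge\frac{c}{\sqrt{1+r^*(T)\log T}}.
\end{equation}
\end{theo}

\noindent{\bf Remarks 2.2}. (a) Assumptions (A1) and (A2) imply \eqref{reg} uniformly in $n$. Under these two assumptions alone we thus have $\Delta(M_n)\ge c'(\log T)^{-1/2}$ for large $n$. If moreover $r_n(t)\to0$ uniformly in $n$, then $\Delta(M_n)\sqrt{\log T}\to\infty$.

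(b) Theorem \ref{stat} contains a converse to Theorem A. Under (A1) and (A2), a half-normal limit for $M_n$, with any linear normalization, forces $r_n^*(T)\log T\to\infty$. In particular, consider a single process satisfying (A1) with $r$ non-negative and non-increasing. If it has a half-normal limit as $T\to\infty$, then it satisfies (B2).

\medskip
In the setting of Theorem A we have $r_n^*(T)\le3\varrho_n$ for large $n$. The next theorem shows that \eqref{statbound} then has the correct order, and identifies the best constant. Let $\gamma=0.5772\ldots$ be Euler's constant, let
$$K_0(z)=\int_0^\infty e^{-z\cosh w}\,dw$$
be the modified Bessel function, and let $\kappa\approx0.2365$ be the unique solution of $\kappa=K_0(2e^{\kappa-\gamma})$.

\begin{theo}\label{exact}
Suppose that the assumptions of Theorem A hold, and put $\sigma_n=a_T\sqrt{\varrho_n/(1-\varrho_n)}$.

(i). For every $\nu\in\R$
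$$\lim_{n\to\infty}\sqrt{\pi\varrho_n\log T}\;\Delta(V_n;\nu/\sigma_n,1)=\max\{K_0(2e^{-\nu}),\,\gamma-\nu\}.$$
For the normalization \eqref{V}, that is for $\nu=0$, the limit equals $\gamma$.

(ii). For the best linear normalization
$$\lim_{n\to\infty}\sqrt{\pi\varrho_n\log T}\;\Delta(M_n)=\kappa.$$

(iii). The Kolmogorov distance between $\sup_{t\in[0,T]}X_n(t)$ and the normal law with the same mean and variance is $O((\varrho_n\log T)^{-3/2})$.
\end{theo}

\noindent{\bf Remarks 2.3}. (a) For $0<p<1$ and $0<\alpha\le1$ the function $r(t)=(1+p^{-1}\log(1+|t|^\alpha))^{-p}$ satisfies the assumptions of Theorem A. The best rate is then $(\log T)^{-(1-p)/2}$. Hence every exponent in $(0,1/2)$ occurs, and by Remarks 2.2(a) no larger one does when $r(t)\to0$.

(b) The proof applies equally to $r_n(t)=(1-\varrho_n)e^{-|t|^\alpha}+\varrho_n$, whenever $\varrho_n\to0$ and $\varrho_n\log T\to\infty$. Thus the order in \eqref{statbound} is attained for every $\alpha\in(0,2]$. We do not know the best constant in \eqref{statbound} over the whole class \eqref{reg}.

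(c) The bound can be beaten by giving up the half-normal law. The proof shows that, with $\lambda_n=\sigma_n^2/2$,
$$\sup_{x\in\R}\big|\pk{V_n\le x}-\Lambda_{\lambda_n}(\sigma_nx-\lambda_n)\big|=o\big((\varrho_n\log T)^{-1/2}\big).$$

\section{Further Results and Proofs}

We use the inequalities of Slepian, Sudakov--Fernique and Borell--TIS in their usual forms, see Chapter 2 of Adler and Taylor (2007). The letters $c$ and $C$ stand for positive constants that can change from line to line.

If $F$ is the distribution function of the maximum of a centered Gaussian vector with unit variances, then $F'/\varphi$ is non-decreasing, see Chernozhukov et al.\ (2015). This says that $F''(x)\ge-xF'(x)$. Our first lemma is a bound in the opposite direction.

\begin{lem}\label{ridge}
Let $(\xi_1,\dots,\xi_N)$, $N\ge2$, be a centered Gaussian vector with unit variances, let $F(x)=\pk{\max_i\xi_i\le x}$, and let $\rho\ge1$. If the covariance matrix is non-singular, then for $x>0$
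\begin{equation}\label{second}
F''(x)\le\frac{\rho}{x}\Big(9\rho^2\big[F(x+1/\rho)-F(x)\big]+N^2e^{-\rho^2/2}\Big).
\end{equation}
For an arbitrary covariance matrix and $0<h<x$
\begin{equation}\label{diff}
F(x+h)-2F(x)+F(x-h)\le\frac{h^2\rho}{x-h}\Big(9\rho^2F(x+h+1/\rho)+N^2e^{-\rho^2/2}\Big).
\end{equation}
\end{lem}

\begin{proof}
Assume first that the covariance matrix $(r_{ij})$ is non-singular. Write $\xi_i=\langle e_i,Z\rangle$, where $Z$ is standard Gaussian in $\R^N$ and $e_1,\dots,e_N$ are linearly independent unit vectors. The function $P(u)=\pk{\xi_i\le u_i,\ i\le N}$ is smooth. The density $f$ of $\xi$ satisfies $\sum_jr_{ij}\partial_jf(u)=-u_if(u)$. Integrating this identity over all coordinates except the $i$th gives
$$\sum_jr_{ij}\,\partial_i\partial_jP(u)=-u_i\,\partial_iP(u).$$
Let $p_{ij}=\partial_i\partial_jP(x,\dots,x)$. Since $F''(x)=\sum_{i,j}p_{ij}$, summing over $i$ yields
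\begin{equation}\label{ident}
F''(x)=-xF'(x)+2\sum_{i<j}(1-r_{ij})p_{ij}.
\end{equation}

For $i<j$ write $r_{ij}=\cos2\theta_{ij}$ with $0<\theta_{ij}<\pi/2$. Let $v_{ij}$ be the point of the plane spanned by $e_i,e_j$ at which $\langle e_i,v_{ij}\rangle=\langle e_j,v_{ij}\rangle=x$. Then $|v_{ij}|=x/\cos\theta_{ij}$, and
$$p_{ij}=\frac{e^{-|v_{ij}|^2/2}}{2\pi\sin2\theta_{ij}}\,q_{ij},\qquad
q_{ij}=\pk{\xi_k<x\text{ for all }k\ne i,j\mid\xi_i=\xi_j=x}.$$
As $(1-\cos2\theta)/\sin2\theta=\tan\theta$ and $F'\ge0$, it follows from \eqref{ident} that
\begin{equation}\label{sum}
F''(x)\le\frac1{\pi x}\sum_{i<j}q_{ij}\sin\theta_{ij}\,|v_{ij}|\,e^{-|v_{ij}|^2/2}.
\end{equation}
The function $ze^{-z^2/2}$ decreases on $[1,\infty)$. Hence the pairs with $|v_{ij}|>\rho$ contribute at most $N^2\rho e^{-\rho^2/2}/x$ to the right-hand side of \eqref{sum}.

For the other pairs consider the polyhedron $K=\{z:\langle e_k,z\rangle\le x\text{ for all }k\}$, its faces
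$$R_{ij}=\{y:\langle e_i,y\rangle=\langle e_j,y\rangle=x,\ \langle e_k,y\rangle<x\text{ for }k\ne i,j\},$$
and the plane sectors
$$S_{ij}=\{w=\beta e_i+\beta'e_j:\ \beta,\beta'>0,\ |w|\le1/\rho\}.$$
If $y\in R_{ij}$ and $w\in S_{ij}$, then $\langle w,z-y\rangle\le0$ for all $z\in K$. So $y$ is the point of $K$ nearest to $y+w$. Since $y$ determines the pair $(i,j)$, the sets $R_{ij}+S_{ij}$ are pairwise disjoint. They do not meet $K$, and on each of them $\max_k\langle e_k,\cdot\rangle\le x+1/\rho$. Consequently
\begin{equation}\label{disj}
\sum_{i<j}\pk{Z\in R_{ij}+S_{ij}}\le F(x+1/\rho)-F(x).
\end{equation}
The set $R_{ij}-v_{ij}$ lies in $\{e_i,e_j\}^\perp$ and has standard Gaussian measure $q_{ij}$ there. The sector $S_{ij}$ has area $\theta_{ij}/\rho^2$. If $|v_{ij}|\le\rho$, then $|v_{ij}+w|^2\le|v_{ij}|^2+3$ for $w\in S_{ij}$, and therefore
$$\pk{Z\in R_{ij}+S_{ij}}=\frac{q_{ij}}{2\pi}\int_{S_{ij}}e^{-|v_{ij}+w|^2/2}\,dw
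\ge\frac{q_{ij}\theta_{ij}}{2\pi e^{3/2}\rho^2}\,e^{-|v_{ij}|^2/2}.$$
By \eqref{disj} and $\sin\theta\le\theta$, the pairs with $|v_{ij}|\le\rho$ contribute at most
$$\frac{2e^{3/2}\rho^3}{x}\big[F(x+1/\rho)-F(x)\big]$$
to \eqref{sum}. As $2e^{3/2}<9$, this proves \eqref{second}.

The left-hand side of \eqref{diff} equals $\int_{-h}^h(h-|z|)F''(x+z)\,dz$, so \eqref{diff} follows in the non-singular case. In general, apply it to $\sqrt{1-\varepsilon}\,\xi+\sqrt\varepsilon\,Z'$, with $Z'$ an independent standard Gaussian vector, and let $\varepsilon\downarrow0$. The distribution functions converge everywhere because $\max_i\xi_i$ has no atoms.
\end{proof}

\noindent{\it Proof of Theorem} \ref{vec}. Let $\Delta$ denote the left-hand side of \eqref{vecbound}. We may assume that $\Delta\le1/10$. Choose $\rho=2\sqrt{\log N}$, so that $\rho>1.66$ and $N^2e^{-\rho^2/2}=1$. Then
$$1-F(\rho)\le N\varphi(\rho)/\rho<1/8,$$
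and so $H((\rho-m)/s)>7/8-1/10>H(1)$. It follows that $m\le\rho$ and $s\le\rho$.

Put $\eta=1/152$ and $h=\eta\min\{s,m/\rho^2\}$. Then $h\le s$, $h\le m/2$ and $h\le1/\rho$. We have $H(0)=0$, $H(z)\ge z/2$ on $[0,1]$ and $H(z)\le z$ for $z\ge0$. Hence
$$F(m+h)-2F(m)+F(m-h)\ge\frac h{2s}-3\Delta,\qquad F(m+h+1/\rho)\le\frac2{\rho s}+\Delta.$$
Inserting these bounds in \eqref{diff} with $x=m$, and using $1\le\rho/s$, we obtain
$$\frac h{2s}-3\Delta\le\frac{2h^2\rho}{m}\Big(\frac{19\rho}{s}+9\rho^2\Delta\Big)
\le38\eta\,\frac hs+18\eta^2\,\frac m\rho\,\Delta\le\frac h{4s}+\Delta.$$
Thus
$$\Delta\ge\frac h{16s}=\frac1{2432}\min\Big\{1,\frac m{4s\log N}\Big\},$$
which implies \eqref{vecbound}. \hfill$\Box$

\medskip
In the next two lemmas $X$ satisfies \eqref{reg}, and all constants and $o(1)$ terms depend only on $A,\alpha,\vartheta$ and $T$ as indicated. Let $\mathcal G$ be the set of multiples of $q=1/\lfloor T\rfloor$ in $[0,T]$, and put
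$$M=\sup_{t\in[0,T]}|X(t)|,\qquad M'=\max_{t\in\mathcal G}|X(t)|.$$
Then $M'$ is the maximum of the $N\le4T^2$ standard Gaussian variables $\pm X(t)$, $t\in\mathcal G$.

\begin{lem}\label{grid}
As $T\to\infty$,
$$\sup_{x\in\R}|\pk{M\le x}-\pk{M'\le x}|=o\big((\log T)^{-1/2}\big).$$
\end{lem}

\begin{proof}
The Sudakov--Fernique inequality, applied to $X$ and a fractional Brownian motion of index $\alpha/2$, gives
\begin{equation}\label{mod}
\E\sup_{0\le t\le h}|X(t)-X(0)|\le Ch^{\alpha/2},\qquad h>0.
\end{equation}
These increments have variances at most $2Ah^\alpha$. By the Borell--TIS inequality and a union bound, for large $T$
$$\pk{M-M'>q^{\alpha/4}}\le CT^2\exp(-cq^{-\alpha/2}).$$
Nazarov's inequality (see Chernozhukov et al.\ (2017)) states that the maximum of $N$ jointly Gaussian centered variables with unit variances falls in a given interval of length $\varepsilon$ with probability at most $\varepsilon(\sqrt{2\log N}+2)$. Hence
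$$0\le\pk{M'\le x}-\pk{M\le x}\le\pk{M-M'>q^{\alpha/4}}+q^{\alpha/4}(\sqrt{2\log N}+2),$$
and the claim follows.
\end{proof}

The following bound is an instance of the hypercontractive method of Chatterjee (2014). Close variants appear in Tanguy (2015) and Li and Muirhead (2026). We include the argument because we need it for absolute values and uniformly over \eqref{reg}.

\begin{lem}\label{var}
For large $T$
$$\E M'\ge c\sqrt{\log T},\qquad \Var(M')\le\min\Big\{1,\ C\Big(r^*(T)+\frac1{\log T}\Big)\Big\}.$$
\end{lem}

\begin{proof}
The grid $\mathcal G$ contains the integers in $[0,T]$, at which the correlations are at most $\vartheta$. The first claim therefore follows from the Sudakov--Fernique inequality.

Note that $|r(t)|<1$ for $0<t\le T$. Indeed, $|r(t)|=1$ would imply $|r(kt)|=1$ for all integers $k$, contrary to \eqref{reg}. So $M'$ is attained at an almost surely unique point $\tau\in\mathcal G$, with a unique sign $\epsilon$. For $\lambda\in[0,1]$ let $(\tau_\lambda,\epsilon_\lambda)$ be the same pair for $\lambda X+\sqrt{1-\lambda^2}\widehat X$, where $\widehat X$ is an independent copy of $X$. Chatterjee's identity (see Proposition 2.3 of Li and Muirhead (2026)) reads
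$$\Var(M')=\int_0^1\E\{\epsilon\,\epsilon_\lambda\,r(\tau-\tau_\lambda)\}\,d\lambda.$$
In particular $\Var(M')\le1$, and we may assume from now on that $r^*(T)\le1/4$.

Let $L=T^{1/3}$, $J_k=[kL,(k+2)L)$ for $k\ge0$, $p_k=\pk{\tau\in J_k}$ and $p=\max_kp_k$. Then $\sum_kp_k\le2$. Nelson's hypercontractive inequality gives $\pk{\tau\in J_k,\ \tau_\lambda\in J_k}\le p_k^{2/(1+\lambda)}$. Two points at distance at most $L$ lie in a common $J_k$, so
$$\Var(M')\le r^*(T)+\int_0^1\sum_kp_k^{2/(1+\lambda)}\,d\lambda
\le r^*(T)+2\int_0^1p^{(1-\lambda)/2}\,d\lambda\le r^*(T)+\frac4{\log(1/p)}.$$

It remains to show that $p\le T^{-c}$. The multiples of $\lceil L\rceil$ in $[0,T]$ give about $T^{2/3}$ points of $\mathcal G$ with correlations at most $1/4$. By the Sudakov--Fernique inequality,
$$\E M'\ge(1-o(1))\sqrt{\tfrac34}\sqrt{\tfrac43\log T}=(1-o(1))\sqrt{\log T}.$$
Take $u=0.9\sqrt{\log T}$ and cover $J_k$ by unit intervals. From \eqref{mod} and Gaussian concentration we get
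$$p_k\le\pk{\sup_{t\in J_k}|X(t)|>u}+\pk{M'\le u}\le(2L+1)e^{-(u-C)^2/2}+e^{-(\E M'-u)^2/2}.$$
Since $0.9^2/2>1/3$, the right-hand side is at most $T^{-c}$ for large $T$.
\end{proof}

\noindent{\it Proof of Theorem} \ref{stat}. The right-hand side of \eqref{statbound} is at least $c(1+\log T)^{-1/2}$. By Lemma \ref{grid} it is therefore enough to prove \eqref{statbound} with $M'$ in place of $M$.

Let $m\in\R$ and $s>0$ be such that $\Delta(M';m,s)\le1/10$; for other $m,s$ there is nothing to prove. Put $v=\sqrt{\Var(M')}$. As $H(1/2)>0.38$ and $H(1)<0.69$,
$$\pk{M'\le m+s/2}>1/4,\qquad\pk{M'>m+s}>1/9.$$
Chebyshev's inequality now gives $m+s/2\ge\E M'-2v$ and $m+s\le\E M'+3v$. Hence $s\le10v$ and $m\ge\E M'-7v$. By Lemma \ref{var}, $m\ge c\sqrt{\log T}$ for large $T$. Theorem \ref{vec} with $N\le4T^2$, followed by Lemma \ref{var}, yields
$$\Delta(M';m,s)\ge c\min\Big\{1,\frac1{v\sqrt{\log T}}\Big\}\ge\frac{c}{\sqrt{1+r^*(T)\log T}}.$$
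This completes the proof. \hfill$\Box$

\medskip
For Theorem \ref{exact} we remove the common component $\varrho_n^{1/2}W$ from $X_n$, as in Mittal and Ylvisaker (1975). We need the joint limit of the maximum and the minimum of the remainder. A one-sided Gumbel limit of this kind, for the process centered at its sample mean, is due to McCormick (1980).

\begin{lem}\label{gumbel}
Let $Y_n$ be standard stationary Gaussian processes with continuous paths and non-negative correlation functions $\tilde r_n$ satisfying (A1) and (A2). Suppose that for each $\beta\in(0,1)$
\begin{equation}\label{flat}
\eta_n(\beta):=\sup_{T^\beta\le t\le T}\frac{a_T^2\,\tilde r_n(t)}{\log(eT/t)}\to0 .
\end{equation}
Put $G_n^\pm=a_T(\sup_{t\in[0,T]}(\pm Y_n(t))-b_T)$. Then $(G_n^+,G_n^-)$ converges in distribution to a pair $(G^+,G^-)$ of independent variables with distribution function $\exp(-e^{-x})$, and $\limsup_n\E|G_n^\pm|^3<\infty$.
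\end{lem}

\begin{proof}
We use two results of Seleznjev (1991), stated as Theorem A(i) and Lemma 3.1 in Tan, Hashorva and Peng (2012). Let $h>0$ and $\varepsilon>0$ be fixed, let $u_n\to\infty$, and put $q_n=\varepsilon u_n^{-2/\alpha}$. Then
\begin{gather}
\pk{\sup_{[0,h]}|Y_n|>u_n}\sim2h\mu(u_n),\label{P1}\\
\pk{\sup_{[0,h]}Y_n>u_n\ge\max_{0\le iq_n\le h}Y_n(iq_n)}\le(h\delta(\varepsilon)+o(1))\mu(u_n),\label{P2}
\end{gather}
where $\delta(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Since $\tilde r_n\ge0$, Slepian's inequality shows that the events $\{\sup_{[0,h]}Y_n>u_n\}$ and $\{\sup_{[0,h]}(-Y_n)>u_n\}$ are negatively correlated. So \eqref{P1} implies
\begin{equation}\label{P3}
\pk{\sup_{[0,h]}Y_n>u_n}\sim h\mu(u_n).
\end{equation}

Fix $x_\pm\in\R$ and $\varepsilon\in(0,1)$. Put $u_\pm=b_T+x_\pm/a_T$, $u=\min(u_+,u_-)$ and $q_\pm=\varepsilon u_\pm^{-2/\alpha}$. For each sign and each integer $0\le j<\lfloor T\rfloor$, form the group of variables
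$$\pm Y_n(j+iq_\pm),\qquad0\le iq_\pm\le1-\varepsilon.$$
Let $Q_n$ be the probability that every variable in every group is at most its level $u_\pm$. Let $Q_n'$ be the same probability when the $2\lfloor T\rfloor$ groups are made independent. By \eqref{P2} and \eqref{P3}, both
$$\limsup_n\big|Q_n-\pk{G_n^+\le x_+,\,G_n^-\le x_-}\big|\quad\text{and}\quad
\limsup_n\big|Q_n'-\exp(-e^{-x_+}-e^{-x_-})\big|$$
are at most $(e^{-x_+}+e^{-x_-})(\varepsilon+\delta(\varepsilon))$. It thus suffices to show that $Q_n-Q_n'\to0$ for fixed $\varepsilon$.

On $[u,\infty)^2$ the bivariate standard normal density with correlation $z$ is at most $(2\pi)^{-1}(1-z^2)^{-1/2}e^{-u^2/(1+z)}$. Interpolating linearly between the two covariance matrices, as in the proof of Theorem 4.2.1 of Leadbetter et al.\ (1983), we therefore obtain
\begin{equation}\label{berman}
|Q_n-Q_n'|\le\frac14\sum|z|\exp\Big(-\frac{u^2}{1+\max(z,0)}\Big).
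\end{equation}
The sum runs over all pairs of variables from different groups, and $z$ is the correlation of the pair.

A positive $z$ occurs only for equal signs and time points at distance at least $\varepsilon$. By (A2), $z\le\vartheta$ for some $\vartheta\in(0,1)$. There are at most $CTa_T^{4/\alpha}$ pairs whose distance lies in a given unit interval, and $e^{-u^2/2}\le Ca_T^{1-2/\alpha}/T$. Fix $0<\beta<(1-\vartheta)/(1+\vartheta)$. The pairs at distance at most $T^\beta$ contribute at most $T^{1+\beta-2/(1+\vartheta)+o(1)}\to0$ to \eqref{berman}.

For a pair at distance $t>T^\beta$ we have $a_T^2|z|\le\eta_n\log(eT/t)$, where $\eta_n=\eta_n(\beta)$. Since $u^2\le2a_T^2$ for large $n$, its term is at most
$$|z|e^{-u^2+u^2|z|}\le C\eta_n\,a_T^{-4/\alpha}T^{-2}\,(eT/t)^{2\eta_n}\log(eT/t).$$
These pairs therefore contribute at most $C\eta_n\int_0^1(e/w)^{2\eta_n}\log(e/w)\,dw\to0$. This proves the convergence in distribution.

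Since \eqref{P3} holds along every sequence $u_n\to\infty$, it holds uniformly for levels above $b_T$. So for large $n$ and all $y\ge0$
$$\pk{G_n^\pm>y}\le2(T+1)\mu(b_T+y/a_T)\le Ce^{-y/2}.$$
Gaussian measures are log-concave, so $y\mapsto\log\pk{G_n^\pm\le y}$ is concave. Its values at $0$ and $1$ tend to $-1$ and $-1/e$. Hence $\pk{G_n^\pm\le y}\le e^{y/2}$ for large $n$ and all $y\le0$. The two tail bounds give the moment bound.
\end{proof}

\noindent{\it Proof of Theorem} \ref{exact}. Write $\varrho=\varrho_n$ and $\sigma=\sigma_n$. By (B2) and (C), $\varrho\to0$ and $\sigma\sim\sqrt{2\varrho\log T}\to\infty$. By P\'olya's criterion
$$\tilde r_n(t)=\frac{(r_n(t)-\varrho)_+}{1-\varrho}$$
is the correlation function of a standard stationary Gaussian process $Y_n$. It inherits (A1) and (A2) from $r_n$, and we take $Y_n$ with continuous paths. For $T^\beta\le t\le T$ and large $n$, the monotonicity in (C) gives
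$$r_n(t)-\varrho\le\varrho\,\frac{\log(T/t)}{\log t}\le\frac{\varrho\log(T/t)}{\beta\log T}.$$
So \eqref{flat} holds and Lemma \ref{gumbel} applies. On $[0,T]$ we may write $X_n=\sqrt{1-\varrho}\,Y_n+\sqrt\varrho\,W$ with $W$ independent of $Y_n$. Then
$$V_n=\max\{W+G_n^+/\sigma,\ -W+G_n^-/\sigma\}.$$

Put $\bar G_n=(G_n^++G_n^-)/2$ and $\bar G=(G^++G^-)/2$. Conditioning on $Y_n$ and using $|\Phi(z+d)+\Phi(z-d)-2\Phi(z)|\le d^2$, we find, uniformly in $x\in\R$,
\begin{align}
\pk{V_n\le x}&=\E\big(\Phi(x-G_n^+/\sigma)+\Phi(x-G_n^-/\sigma)-1\big)_+\notag\\
&=\E H(x-\bar G_n/\sigma)+O(\sigma^{-2})=\E H(x-\bar G/\sigma)+o(\sigma^{-1}).\label{exp1}
\end{align}
The last step holds because $H$ is Lipschitz and, by Lemma \ref{gumbel}, $\bar G_n\to\bar G$ in the $L^1$-Wasserstein distance. The same calculation applies to $\max\{W+G^+/\sigma,-W+G^-/\sigma\}$, whose distribution function is $\Lambda_{\sigma^2/2}(\sigma x-\sigma^2/2)$. This proves Remarks 2.3(c).

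Next, for real $z$ and $\nu$,
\begin{align*}
\sigma\big[H(x-z/\sigma)-H(x-\nu/\sigma)\big]&=\int_z^\nu2\varphi(x-w/\sigma)\,\mathbf 1_{\{w<\sigma x\}}\,dw\\
&=2\varphi(x)\big[(\sigma x-z)_+-(\sigma x-\nu)_+\big]+O\Big(\frac{z^2+\nu^2}{\sigma}\Big).
\end{align*}
Moreover, $2(y-\bar G)_+$ is the length of the set of $w$ with $G^+\le y+w$ and $G^-\le y-w$. Therefore
$$\E(y-\bar G)_+=\frac12\int_{\R}\exp(-2e^{-y}\cosh w)\,dw=K_0(2e^{-y}).$$
Combining these facts with \eqref{exp1} we obtain, for fixed $\nu$ and uniformly in $x$,
\begin{equation}\label{exp2}
\sigma\big[\pk{V_n\le x}-H(x-\nu/\sigma)\big]=2\varphi(x)\,g_\nu(\sigma x)+o(1),
\end{equation}
where $g_\nu(y)=K_0(2e^{-y})-(y-\nu)_+$.

(i). The derivative of $\E(y-\bar G)_+$ is $\pk{\bar G\le y}\in(0,1)$, and $\E\bar G=\gamma$. Hence $g_\nu$ increases from $0$ to $K_0(2e^{-\nu})$ on $(-\infty,\nu]$, and then decreases to $\nu-\gamma$. Thus
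$$\|g_\nu\|_\infty=\max\{K_0(2e^{-\nu}),\gamma-\nu\}.$$
By \eqref{exp2}, $\sigma\Delta(V_n;\nu/\sigma,1)\to2\varphi(0)\|g_\nu\|_\infty$. The upper bound uses $\varphi\le\varphi(0)$, and the lower bound follows by taking $x=y/\sigma$ with $y$ fixed. Since $2\varphi(0)/\sigma\sim(\pi\varrho\log T)^{-1/2}$ and $K_0(2)<\gamma$, assertion (i) follows.

(ii). The function $K_0(2e^{-\nu})$ increases in $\nu$ and $\gamma-\nu$ decreases. So $\min_\nu\|g_\nu\|_\infty=\kappa$, attained at $\nu=\gamma-\kappa$. As $\Delta(M_n)=\Delta(V_n)$, part (i) gives the upper bound.

For the lower bound choose $m_n,s_n$ with $\Delta(V_n;m_n,s_n)\le\Delta(V_n)+\sigma^{-2}$. By (i),
$$\sup_x\big|H(x)-H((x-m_n)/s_n)\big|=O(1/\sigma).$$
This forces $m_n\to0$ and $s_n\to1$. Evaluating at $x=\max(m_n,0)$ shows that $m_n=O(1/\sigma)$. Along any subsequence on which $\sigma m_n\to\nu$, \eqref{exp2} gives for each fixed $y$
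$$\sigma\Big[\pk{V_n\le y/\sigma}-H\Big(\frac{y/\sigma-m_n}{s_n}\Big)\Big]\to2\varphi(0)\,g_\nu(y).$$
Hence $\liminf_n\sigma\Delta(V_n)\ge2\varphi(0)\kappa$, which proves (ii).

(iii). The variable $\sup_{[0,T]}X_n$ is an increasing linear function of $W+G_n^+/\sigma$. Let $U_n$ be normal, independent of $W$, with the mean and variance of $G_n^+$. Taylor's formula and the moment bound of Lemma \ref{gumbel} give
$$\sup_x\big|\E\Phi(x-G_n^+/\sigma)-\E\Phi(x-U_n/\sigma)\big|\le C\sigma^{-3}\big(\E|G_n^+|^3+\E|U_n|^3\big)=O(\sigma^{-3}).$$
Since $W+U_n/\sigma$ is normal with the mean and variance of $W+G_n^+/\sigma$, the proof is complete. \hfill$\Box$

\end{document}
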